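# On the smoothness and non-analyticity of the entropy rate of strictly positive quantum sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy rate of a hidden Markov source with positive transition probabilities is an analytic function of these probabilities. We determine what becomes of this theorem when the source may emit quantum states. On the set of strictly positive models with given finite-dimensional output and memory, the von Neumann entropy rate is shown to be infinitely differentiable, of Gevrey class 2. If the memory is nontrivial, it is analytic on all of this set if and only if the output algebra is commutative, and otherwise the index 2 is optimal. Analyticity fails already for a two-state Markov chain observed through a qubit channel. It fails at every strictly positive classical hidden Markov source over at least three letters, once quantum outputs and five times as many hidden states are admitted, and it fails at every point of a suitable analytic curve of strictly positive models. As an application, we obtain commuting nearest-neighbour Hamiltonians on a ladder for which the high-temperature series of the entropy per site of one leg has radius of convergence zero.

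## 1 Introduction

In the absence of a usable formula for the entropy rate of a hidden Markov source (HMS), much work has gone into its expansions in the parameters [8, 14]. Han and Marcus [7] put such expansions on a firm basis by proving that entropy rate is analytic when the transition probabilities are positive. Their theorem has since been extended to continuous state spaces [13].

Schönhuth [11] proposed to study analytic properties of entropy rate on larger classes of sources, among them those generated by quantum random walks (QRWs). He proved Lipschitz continuity in total variation, observed that this does not control the dependence on parameters, and asked for stricter analytic properties. Stationary HMSs and QRWs are both instances of the finitely correlated states of Fannes, Nachtergaele and Werner [6], in which the output, as well as the memory, may be a quantum system.

The purpose of this paper is to determine the exact regularity of entropy rate for the strictly positive models in this class, that is, in the interior of the parameter space. Such sources forget their past exponentially fast, so one might expect the theorem of Han and Marcus to carry over. We show that it survives a quantum memory but not a quantum output. Entropy rate is always smooth on this set, with derivatives of order $m$ locally bounded by $C^{m+1}(m!)^2$. For noncommutative outputs and nontrivial memory, the exponent 2 cannot be lowered.

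The reason is simple. Coherence between two words of probabilities $p$ and $p'$ changes entropy in proportion to $(\log p-\log p')/(p-p')$. For words of length $k$, a complex change of the parameters of size $O(1/k)$ can carry $p/p'$ once around the origin. The denominator then vanishes while the numerator does not. Positivity makes long coherences exponentially weak, but it does not keep their poles away from the real axis.

Section 2 fixes notation. Section 3 contains the main theorem. In Section 4 we examine how widespread the failure of analyticity is, give the application to thermal states, and compare our results with earlier work. Section 5 lists open questions. One estimate is deferred to the appendix.

## 2 Quantum sources and entropy rate

By an *algebra* we mean a finite direct sum of full complex matrix algebras, written as block diagonal matrices. A *state* is a positive semidefinite element of trace one. We fix an output algebra $\mathcal A$ of $q\times q$ matrices and a memory algebra $\mathcal M$. A commutative $\mathcal A$ amounts to a classical alphabet $\Sigma$ with $q$ letters.

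A *model* is a completely positive, trace preserving map $\Phi:\mathcal M\to\mathcal A\otimes\mathcal M$. We write $\Phi\ge\Phi'$ if $\Phi-\Phi'$ is completely positive. Let $\Phi_*$ be the model which sends every state to the normalized identity. We call $\Phi$ *strictly positive* if $\Phi\ge\nu\Phi_*$ for some $\nu\in(0,1)$. The strictly positive models form the interior $\mathcal P=\mathcal P(\mathcal A,\mathcal M)$ of the compact convex set of all models. Using affine coordinates $\theta$, we regard $\mathcal P$ as an open subset of a real vector space.

For $\Phi\in\mathcal P$, the map $\operatorname{tr}_{\mathcal A}\Phi$ contracts the trace norm of traceless Hermitian elements by the factor $1-\nu$. It therefore has a unique fixed state $\omega$, which is positive definite and analytic in $\theta$. Start with $\omega$, apply $\Phi$ to the memory $n$ times, and trace out the memory. The resulting states $\rho_n\in\mathcal A^{\otimes n}$ are the marginals of a stationary source.

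### 2.1 Entropy rate

Let $S(B)=-\operatorname{tr}B\log B$, with the natural logarithm. Put $S_0=0$ and $S_n=S(\rho_n)$. The *entropy rate* is
$$H=\lim_{n\to\infty}S_n/n .$$

A smooth function $f$ is of *Gevrey class* $G^s$, where $s\ge1$, if locally
$$|\partial^\alpha f|\le C^{|\alpha|+1}(|\alpha|!)^s\qquad\text{for all multi-indices }\alpha .$$
The class $G^1$ consists of the analytic functions. Each $G^s$ is closed under products and under composition with analytic maps.

We will use the second-order expansion of entropy. If $D$ is diagonal with positive entries $D_w$, and $X$ is Hermitian with zero diagonal, then
$$S(D+X)=S(D)-\frac12\sum_{w,w'}|X_{ww'}|^2L(D_w,D_{w'})+O(\|X\|^3),\tag{1}$$
where
$$L(a,b)=\frac{\log a-\log b}{a-b}=\frac{\psi(\frac12\log\frac ab)}{\sqrt{ab}},\qquad \psi(u)=\frac u{\sinh u}.$$
The function $\psi$ is even and has simple poles at the nonzero multiples of $i\pi$. For even $m\ge2$, its partial fraction expansion gives
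$$\frac{|\psi^{(m)}(0)|}{m!}=\frac2{\pi^m}\sum_{j\ge1}\frac{(-1)^{j-1}}{j^m}\ge\pi^{-m}.\tag{2}$$

### 2.2 Examples

*Hidden Markov sources.* For $\mathcal M=\mathbb C^d$, a model is an array of positive semidefinite $T_{ij}\in\mathcal A$ with $\sum_j\operatorname{tr}T_{ij}=1$ for each $i$. If $\mu$ is the stationary distribution of the matrix $(\operatorname{tr}T_{ij})$, then
$$\rho_n=\sum_{i_0,\dots,i_n}\mu_{i_0}\,T_{i_0i_1}\otimes\dots\otimes T_{i_{n-1}i_n}.$$
Strict positivity means that every $T_{ij}$ is positive definite. The HMS is *classical* if all $T_{ij}$ are diagonal. The choice $T_{ij}=A_{ij}\sigma_j$ describes a Markov chain with transition matrix $A$, observed through a memoryless channel which emits the state $\sigma_j$ on input $j$.

*Quantum random walks.* The measured walks of [11] have a classical output and a full matrix algebra as memory. Like any model, they become strictly positive when an arbitrarily small proportion of $\Phi_*$ is mixed in.

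## 3 Analytic properties of entropy rate

Our main result is the following.

**Theorem 1 (Regularity of entropy rate).** *Consider $H$ on the set $\mathcal P(\mathcal A,\mathcal M)$ of strictly positive models.*

*(a) $H$ is of class $G^2$.*

*(b) If $\mathcal A$ is commutative, $H$ is analytic.*

*(c) If $\mathcal A$ is not commutative and $\dim\mathcal M\ge2$, there is a point of $\mathcal P$ near which $H$ belongs to no class $G^s$ with $s<2$. In particular, $H$ is not analytic there.*

We prepare the proof with four lemmata. The first is essentially the decay of conditional mutual information for channels with a forgetful component, due to Chen, Kato and Brandão [5]. We include the short argument.

**Lemma 1.** *Let $\Phi\ge\nu\Phi_*$ and $g_n=2S_n-S_{n-1}-S_{n+1}$. Then*
$$0\le g_n\le2(1-\nu)^{n-1}\log q,\qquad H=S_1-\sum_{n\ge1}g_n .$$

*Proof.* Let $a_n$ be the mutual information between the first output and the outputs $2,\dots,n$. Define $b_n$ in the same way, with the memory after step $n$ added to the second system. Data processing gives $a_n\le a_{n+1}\le b_n$.

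Write $\Phi=(1-\nu)\Phi'+\nu\Phi_*$ with a model $\Phi'$. Since $\Phi_*$ discards the memory, joint convexity of relative entropy and data processing yield
$$b_{n+1}\le(1-\nu)b_n+\nu a_n .$$
Hence $b_{n+1}-a_{n+1}\le(1-\nu)(b_n-a_n)$. Now $g_n=a_{n+1}-a_n\le b_n-a_n$, while $a_1=0$ and $b_1\le2\log q$. This proves the bound. The formula for $H$ follows from $S_{n+1}-S_n=S_1-\sum_{j\le n}g_j$. $\diamond$

**Lemma 2.** *For every compact $\mathcal K\subset\mathcal P$ there are $c,C>0$ such that, for all $\theta_0\in\mathcal K$ and $n\ge1$, the function $S_n$ extends holomorphically to the polydisc of radius $c/n$ about $\theta_0$ and satisfies $|S_n|\le Cn$ there.*

*Proof.* For complex $\theta$ near $\theta_0$, write
$$\Phi_\theta=\Phi_{\theta_0}+\Delta_1+i\Delta_2,\qquad\omega_\theta=\omega_{\theta_0}+E_1+iE_2,$$
where the $\Delta_j$ preserve Hermiticity and the $E_j$ are Hermitian. By strict positivity,
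$$\pm\Delta_j\le\delta\Phi_{\theta_0},\qquad \pm E_j\le\delta\omega_{\theta_0},$$
with $\delta=O(|\theta-\theta_0|)$ uniformly on $\mathcal K$. Thus each $\Delta_j$ is a difference of two completely positive maps whose sum is $\delta\Phi_{\theta_0}$, and similarly for $E_j$.

The matrix $\rho_n$ is multilinear in the initial state and the $n$ maps, and it is positive when all these arguments are positive. Expand $\rho_n(\theta)$ accordingly. Up to a power of $i$, a term containing $l$ perturbations is a Hermitian matrix between $-\delta^l\rho_n(\theta_0)$ and $\delta^l\rho_n(\theta_0)$. So the real and imaginary Hermitian parts of $\rho_n(\theta)-\rho_n(\theta_0)$ both lie between the matrices
$$\pm\big((1+2\delta)^{n+1}-1\big)\rho_n(\theta_0).$$

Choose $c$ so that this factor is at most $1/2$. Then $\rho_n(\theta)$ has positive definite real part and trace norm at most 2. Its $q^n$ eigenvalues $z_j$ lie in the open right half-plane, so the principal logarithm extends $S_n$ holomorphically. Moreover $\sum_j|z_j|\le2$, whence
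$$|S_n(\theta)|\le\sum_j|z_j|\big(|\log|z_j||+\pi/2\big)=O(n).\qquad\diamond$$

**Lemma 3.** *Let $D\subset\mathbb C^p$ be a polydisc with real centre, $J$ a nonempty open subset of $D\cap\mathbb R^p$, and $D'\subset D$ compact. There is $\vartheta\in(0,1)$ with the following property. If $f$ is holomorphic, $|f|\le M$ on $D$, and $|f|\le\eta\le M$ on $J$, then $|f|\le\eta^\vartheta M^{1-\vartheta}$ on $D'$.*

*Proof.* For $p=1$ this is the classical two-constants theorem, applied to a disc slit along a closed interval in $J$. In general, $J$ contains a product of intervals, and we apply the case $p=1$ to one variable after another. $\diamond$

*Proof of Theorem 1(a).* On a polydisc of radius $c/n$ about $\theta_0\in\mathcal K$, with $c$ decreased if necessary, $g_n$ is holomorphic and $O(n)$ by Lemma 2. At the real points it is exponentially small by Lemma 1. Rescale to the unit polydisc and apply Lemma 3. This gives $|g_n|\le Ce^{-an}$ on the polydisc of radius $c/(2n)$, with $a,C>0$ independent of $n$ and $\theta_0$. By Cauchy's estimate,
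$$|\partial^\alpha g_n(\theta_0)|\le C\,\alpha!\,(2n/c)^{|\alpha|}e^{-an}.$$
Since $\sum_n n^me^{-an}\le C_1^{m+1}m!$, the series of Lemma 1 may be differentiated termwise, and its sum is of class $G^2$. $\diamond$

The proof also shows that
$$S_n/n\to H\quad\text{locally uniformly on $\mathcal P$, together with all derivatives.}\tag{3}$$

For part (b) we use [7, Theorem 1.1]: the entropy rate of a function of a finite Markov chain is analytic in the transition probabilities wherever all of these are positive.

*Proof of Theorem 1(b).* Here $\Phi$ is a family of maps $\Phi_a:\mathcal M\to\mathcal M$, indexed by $a\in\Sigma$. The normalized images of states under these maps form a compact set of positive definite states. Choose states $\omega_1,\dots,\omega_d$ whose convex hull contains this set in its interior, relative to the Hermitian elements of trace one. Then
$$\Phi_a(\omega_i)=\sum_jM_a(i,j)\,\omega_j$$
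with all $M_a(i,j)>0$.

The $\omega_j$ span the Hermitian elements. So the coefficients can be chosen as affine functions of $\Phi$, and they remain positive nearby. Taking traces gives $\sum_{a,j}M_a(i,j)=1$. The source is thus the first coordinate of the stationary Markov chain which moves from $(a,i)$ to $(b,j)$ with probability $M_b(i,j)>0$, and the cited theorem applies. $\diamond$

For part (c), order the basis so that $|1\rangle$ and $|2\rangle$ belong to the same block of $\mathcal A$. We introduce a family of two-state HMSs with four small real parameters $x,\varepsilon,\gamma,\lambda$. Let $\rho=\operatorname{diag}(p_1,\dots,p_q)$ be the state proportional to $\operatorname{diag}(e^x,e^{-x},1,\dots,1)$, and put
$$Y=(p_1p_2)^{1/4}\big(|1\rangle\langle2|+|2\rangle\langle1|\big).$$
The hidden states are the two roots $\xi$ of $\xi^2=1+\gamma\xi$. The weights $\mu(\xi)=1/(1+\xi^2)$ form a probability distribution whose first three moments are $0,1,\gamma$. Define transitions and outputs by
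$$A(\xi,\xi')=\mu(\xi')(1+\lambda\xi\xi'),\qquad\sigma_\xi=\rho+\varepsilon\xi Y.\tag{4}$$
Near the origin this is an analytic family of strictly positive models, with stationary distribution $\mu$.

**Lemma 4.** *Fix $x$ and $k\ge2$. In the Taylor series of the entropy rate of (4) in $(\varepsilon,\gamma,\lambda)$, the coefficient of $\varepsilon^{2k}\gamma^{2k-4}\lambda^{2k-2}$ is*
$$-\frac12\sum_{j=0}^k\binom kj\,\psi\big((k-2j)x\big).$$

*Proof.* A hidden path has probability $\prod_i\mu(\xi_i)\prod_i(1+\lambda\xi_i\xi_{i+1})$. Expand the second product, group the chosen bonds into maximal intervals, and sum over each $\xi_i$. This writes $\rho_n$ as a sum over families of disjoint intervals of at least two sites. An uncovered site carries $\rho$, and an interval of $l$ sites carries the *string*
$$\lambda^{l-1}\,(\varepsilon Y)\otimes(\rho+\gamma\varepsilon Y)^{\otimes(l-2)}\otimes(\varepsilon Y).$$
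In particular, $X=\rho_n-\rho^{\otimes n}$ has zero diagonal. Insert it into (1).

Consider a product of $r$ strings in which $b$ interior factors are $\gamma\varepsilon Y$ and $e$ interior factors are $\rho$. Its monomial is $\varepsilon^{2r+b}\gamma^b\lambda^{r+b+e}$. The monomial of the lemma forces $r=2$ and $e=0$. Therefore only the quadratic term of (1) contributes, and each of its two factors is a single string made entirely of $Y$'s.

Such a string on an interval $I$ connects only words which differ exactly on $I$. The two intervals must therefore coincide, and their length is $k$. There are $n-k+1$ such intervals. Since $L$ is homogeneous of degree $-1$, the sum over the letters outside $I$ gives a factor 1. What remains is
$$-\frac12\sum_{w\in\{1,2\}^k}\sqrt{p_wp_{\bar w}}\;L(p_w,p_{\bar w}),$$
where $p_w=\prod_ip_{w_i}$ and $\bar w$ is $w$ with the two letters exchanged. If $w$ contains $j$ letters 2, the summand is $\psi((k-2j)x)$. Divide by $n$ and use (3). $\diamond$

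*Proof of Theorem 1(c).* Let $m\ge2$ be even. All terms in Lemma 4 contribute to the coefficient of $x^m$ with the same sign. Keeping $j=0$ and $j=k$ and using (2), we find
$$\Big|\text{coefficient of }x^m\varepsilon^{2k}\gamma^{2k-4}\lambda^{2k-2}\Big|\ge(k/\pi)^m.\tag{5}$$
Take $m=Kk$ with $K$ fixed and even. The total degree is $N=(K+6)k-6$, and the logarithm of the right side of (5) is
$$\Big(\frac K{K+6}+o(1)\Big)N\log N .$$
The Taylor coefficients of degree $N$ of a function of class $G^s$ are bounded by $C^{N+1}(N!)^{s-1}$. As $K$ is arbitrary, this forces $s\ge2$ for the family (4).

It remains to realize this family with memory $\mathcal M$. Label its hidden states by $\pm$, and let $T$ be its array. Choose a projection $\Pi\ne0,1$ in $\mathcal M$ and positive definite states $\omega_\pm$ with $\operatorname{tr}\Pi\omega_+\ne\operatorname{tr}\Pi\omega_-$. Put $E_+=(1+\Pi)/3$ and $E_-=1-E_+$. The matrix $Q_{ij}=\operatorname{tr}\omega_iE_j$ is stochastic and invertible. Define
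$$\Phi(X)=\sum_{i,j}\operatorname{tr}(E_iX)\,(Q^{-1}T)_{ij}\otimes\omega_j .$$
This map preserves traces. At the origin $(Q^{-1}T)_{ij}=\rho/2$, so it is strictly positive nearby. Finally, $\Phi(\omega_i)=\sum_jT_{ij}\otimes\omega_j$, so it generates the same source as $T$. $\diamond$

## 4 Entropy rate of hidden Markov sources with quantum outputs

### 4.1 Divergent expansions

Two-state Markov chains observed through a memoryless qubit channel have eight real parameters. The *centre* of this family is the model in which all transition probabilities are $1/2$ and both output states are maximally mixed.

**Theorem 2.** *Choose any analytic coordinates for this family with origin at the centre. For almost every $v\in\mathbb R^8$, the Taylor coefficients $a_N$ of $t\mapsto H(tv)$ at $0$ satisfy*
$$\limsup_{N\to\infty}\frac{\log|a_N|}{N\log N}=1.\tag{6}$$

*Proof.* Let $P_N$ be the homogeneous Taylor polynomial of $H$ of degree $N$, so that $a_N=P_N(v)$. Let $\|P_N\|$ be its supremum on the unit ball. Theorem 1(a) gives $\|P_N\|\le C^{N+1}N!$.

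A bound $C^{N+1}(N!)^\sigma$ with $0\le\sigma<1$ would persist under substitution of convergent series without constant terms, since degree $N$ of the result involves only degrees at most $N$ of the original. It would then hold for the subfamily (4), contrary to (5). Hence $\log\|P_N\|/(N\log N)\to1$ along a subsequence.

The inequality of Brudnyi and Ganzburg [4] states that
$$\sup_B|P|\le(4p|B|/|E|)^N\sup_E|P|$$
for a real polynomial $P$ of degree $N$, a convex body $B\subset\mathbb R^p$, and $E\subset B$ of positive measure. So the part of the unit ball where $|P_N|\le(32\log N)^{-N}\|P_N\|$ has relative measure at most $1/\log N$. By Fatou's lemma, almost every $v$ avoids these sets for infinitely many $N$ in the subsequence. This gives (6) on the ball, and homogeneity does the rest. $\diamond$

Now consider a ladder with two qubits on each rung and the Hamiltonian
$$\sum_iJZ_iZ_{i+1}+\sum_i\big(bZ_i+U_i+Z_iV_i\big).\tag{7}$$
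Here $Z_i$ is the diagonal Pauli matrix on the first leg, $J,b\in\mathbb R$, and $U,V$ are traceless Hermitian matrices acting on the second leg. The bond terms and the bracketed rung terms all commute with one another.

**Corollary 1.** *In the infinite-volume Gibbs state of (7), the entropy per site of the second leg is a smooth function of the inverse temperature $\beta$. For almost every $(J,b,U,V)$, its Taylor coefficients at $\beta=0$ satisfy (6). Its high-temperature series then diverges for every $\beta\ne0$.*

*Proof.* The first leg is a classical Ising chain, hence a Markov chain on $s=\pm1$ with positive transition probabilities. Given the first leg, the second is in the product of the states $\sigma_s\propto e^{-\beta(U+sV)}$. These data are analytic in $\beta\cdot(J,b,U,V)$, so smoothness follows from Theorem 1(a). Furthermore,
$$A(s,s')=\tfrac12(1-\beta Jss'-\beta bs')+O(\beta^2),\qquad\sigma_s=\tfrac12(1-\beta U-\beta sV)+O(\beta^2).$$
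Thus $\beta\cdot(J,b,U,V)$ is an analytic coordinate system at the centre, and Theorem 2 applies. $\diamond$

### 4.2 Failure of analyticity at classical sources

The centre is a very special source. The next theorem shows that the phenomenon does not depend on this.

**Theorem 3.** *Every strictly positive classical HMS with $d$ hidden states and $q\ge3$ letters is generated by a strictly positive model with $5d$ hidden states at which $H$ is not analytic, when the output algebra is enlarged to all $q\times q$ matrices.*

We use Ruelle's perturbation theorem in the following form [10, Chapters 2–4]. If $f,g$ are real Hölder functions on a one-sided full shift, the invariant Gibbs measure of $f+xg$, viewed as a bounded functional on the Hölder space, extends holomorphically to complex $x$ near $0$.

*Proof.* Write the given model as $T_{ij}=\sum_a(M_a)_{ij}|a\rangle\langle a|$, where the matrices $M_a$ have positive entries. Number three letters so that the spectral radii of their matrices satisfy $\tau_1\le\tau_2\le\tau_3$. For a word $u$, let $M_u$ be the corresponding product.

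*The family.* Multiply $M_2$ by $e^x$. Let $\Lambda(x)$ be the Perron root of the sum of the resulting matrices, and let $\ell(x),r(x)$ be analytic left and right Perron vectors with $\ell r=1$. Multiplying the $(i,j)$ entries by $r_j/(\Lambda r_i)$ gives a classical model $T(x)$. Its stationary distribution is $\mu_j=\ell_jr_j$, and its word probabilities are
$$P_x(u)=\Lambda^{-|u|}e^{x|u|_2}\,\ell M_ur,$$
where $|u|_2$ counts the letters 2 in $u$.

For $g,h\in\mathbb Z/5$ and small real $c,t_1,t_2$, put
$$Y_{01}=ct_1|1\rangle\langle2|,\qquad Y_{11}=t_1|1\rangle\langle2|,\qquad Y_{10}=Y_{12}=Y_{22}=Y_{20}=t_2|3\rangle\langle2|.$$
Put $Y_{-g,-h}=Y_{gh}^*$ for these six pairs, and let all other $Y_{gh}$ vanish. With $\zeta=e^{2\pi\sqrt{-1}/5}$, define
$$\widetilde T_{(i,s),(j,s')}=\frac15\Big(T_{ij}(x)+\mu_j(x)\sum_{g,h}\zeta^{gs-hs'}Y_{gh}\Big),\qquad s,s'\in\mathbb Z/5 .$$
The added term is Hermitian, traceless and small. So this is an analytic family of strictly positive models, and at the origin it generates the given source.

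Summation over the variables $s$ selects the paths from $0$ to $0$ in the indices $g,h$. The excursions from $0$ produce the strings
$$ct_1^it_2^j\big(|1^i3^j\rangle\langle2^{i+j}|+|2^{i+j}\rangle\langle1^i3^j|\big),\qquad i,j\ge1.$$
Thus $\rho_n$ is a sum over placements of disjoint strings, with the gaps filled by independent copies of the marginals of $P_x$.

*A Taylor coefficient.* For each $k\ge2$ choose $i,j\ge1$ with $i+j=k$ such that $\tau_1^i\tau_3^j/\tau_2^k$ stays between two positive constants. This is possible because $\tau_1\le\tau_2\le\tau_3$. Put $w=1^i3^j$ and $w'=2^k$. Different single strings occupy different matrix entries. By (1), the coefficient of $c^2t_1^{2i}t_2^{2j}$ in $-S_n$ is therefore
$$\sum_{|u|+|v|=n-k}P_x(u)P_x(v)\,L\Big(\frac{P_x(uwv)}{P_x(u)P_x(v)},\frac{P_x(uw'v)}{P_x(u)P_x(v)}\Big).$$

Positive matrices contract Hilbert's projective metric [1]. So, as $u$ grows to the left and $v$ to the right, the probability vectors proportional to $\ell M_u$ and $M_vr$ converge uniformly. Their limits $\mathsf a,\mathsf b$ are Hölder functions of the two half-infinite sequences. They do not depend on $x$, and their entries are bounded away from zero.

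Let $\mathbb P_x$ be the product of the laws of these two sequences under $P_x$. By (3), the corresponding coefficient in $-H$ is
$$\Theta_k(x)=\tau_2^{-k}\Lambda(x)^ke^{-kx/2}\int(\mathsf a\,r(x))\,(\ell(x)\,\mathsf b)\,W_k\,\psi(U_k-kx/2)\,d\mathbb P_x,\tag{8}$$
where
$$U_k=\frac12\log\frac{\mathsf aM_w\mathsf b}{\mathsf aM_{w'}\mathsf b},\qquad W_k=\frac{\tau_2^k}{\sqrt{(\mathsf aM_w\mathsf b)(\mathsf aM_{w'}\mathsf b)}}.$$
The entries of $\tau_2^{-k}M_w$ and $\tau_2^{-k}M_{w'}$ lie between two positive constants. Hence $U_k$ and $W_k$ have uniformly bounded Hölder norms, and $W_k$ is uniformly bounded away from zero.

The law of $v$ is the Gibbs measure of the potential
$$\log\|M_{v_1}\mathsf b(v_2v_3\cdots)\|_1+x\,\mathbf 1_{\{v_1=2\}},$$
and the law of $u$ has the symmetric description. Ruelle's theorem thus applies to $\mathbb P_x$ on the product shift.

*Its singularities.* Suppose that $H$ is analytic at the origin of the family. Then all $\Theta_k$ extend holomorphically to one disc about $0$.

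Choose $B$ with $|U_k|\le B$ for all $k$, and let $\Gamma$ be the boundary of the rectangle
$$|\operatorname{Re}y|\le B+1,\qquad0\le\operatorname{Im}y\le3\pi/2.$$
Let $I_k(y)$ be the integral in (8) at $x=2y/k$. The contour has distance at least 1 from the poles of $\psi(U_k-y)$. So, for large $k$, Ruelle's theorem makes $I_k$ holomorphic on a connected neighbourhood of $\Gamma$. By our supposition and the identity theorem, $I_k$ extends over the rectangle. Consequently $\oint_\Gamma I_k\,dy=0$.

On the other hand, replacing $r(x),\ell(x),\mathbb P_x$ by their values at $0$ changes $I_k$ by $O(1/k)$ on $\Gamma$. For real $U$ with $|U|\le B$, the residue theorem gives $\oint_\Gamma\psi(U-y)\,dy=2\pi^2$. Hence
$$\oint_\Gamma I_k\,dy=2\pi^2\int(\mathsf a\,r(0))(\ell(0)\,\mathsf b)\,W_k\,d\mathbb P_0+O(1/k).$$
The first term is bounded away from zero, a contradiction. $\diamond$

### 4.3 A nowhere analytic entropy rate

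**Theorem 4.** *There is an analytic curve $T(x)$, $-1<x<1$, of strictly positive HMSs with two hidden states and $6\times6$ outputs such that $x\mapsto H(T(x))$ is of class $G^2$, but is not of class $G^s$ on any subinterval for any $s<2$.*

For $w\in\{x,-x,1,-1\}^k$, regarded as a word over four distinct letters, let $u_w(x)$ be the sum of its entries. Put
$$\Psi_k(x)=\sum_w\psi(u_w(x)).$$

**Lemma 5.** *For every rational $x\in(-1,1)$ there is an even $K$ such that, for all large even $k$ and $m=Kk$,*
$$|\Psi_k^{(m)}(x)|\ge m!\,(k/8)^m .$$

*Proof.* See Appendix A. $\diamond$

*Proof of Theorem 4.* The output space is spanned by two *flags* $|f\rangle$, $f=\pm1$, and four letters. On the span of the letters put
$$R=\frac18\operatorname{diag}(e^x,e^{-x},e,e^{-1}),\qquad Y=\frac18\left[\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}\right].$$
Note that $\operatorname{tr}R<4/5$, and let $\varphi=1-\operatorname{tr}R$. For $z,t\in(-\frac12,\frac12)$ and hidden states $i,j=\pm1$, define
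$$T_{ij}=\frac12\Big(R+t\,ij\,Y+\frac\varphi2\sum_f(1+zfi)(1+zfj)\,|f\rangle\langle f|\Big).$$
These matrices are positive definite, and they form a model with uniform stationary distribution. We show that every $(z,t)$ outside a meagre set gives the required curve.

*A formula for $H$.* The matrix $\rho_n$ is block diagonal with respect to the positions and signs of the flags. Summing over the hidden states shows that each block is a tensor product of the following factors. Each flag gives $\varphi/2$. An initial or final run of $k$ letters gives $R^{\otimes k}$. A run of $k\ge0$ letters between flags $f$ and $f'$ gives
$$B_k^\pm=R^{\otimes k}\pm z^2t^kY^{\otimes k},$$
with the sign of $ff'$.

The logarithm of a block is the sum of the logarithms of its factors. The two outer runs have geometrically bounded lengths, so they contribute $O(1)$ to $S_n$. A run between given flags at given positions contributes $(\varphi/2)^2S(B_k^\pm)$. Therefore
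$$H=-\varphi\log\frac\varphi2+\frac{\varphi^2}2\sum_{k\ge0}\big(S(B_k^+)+S(B_k^-)\big).$$

For $k\ge1$, the matrix $B_k^\pm$ splits into $2\times2$ blocks which pair each word with its negative. Let
$$g(u,\eta)=S\begin{pmatrix}e^u&\eta\\\eta&e^{-u}\end{pmatrix}-S\begin{pmatrix}e^u&0\\0&e^{-u}\end{pmatrix}.$$
This function is even in both variables, and $g(u,\eta)=-\eta^2\psi(u)+O(\eta^4)$ by (1). Since $\varphi^2\sum_kS(R^{\otimes k})=S(R)$, we conclude that $H$ is the sum of an analytic function and $\varphi^2F/2$, where
$$F(x,z,t)=\sum_{k\ge1}8^{-k}\sum_wg\big(u_w(x),z^2t^k\big).$$
It suffices to prove the assertion for $F$. Its coefficient of $z^4t^{2k}$ is $-8^{-k}\Psi_k(x)$.

*A bound for complex $z,t$.* If $|\operatorname{Im}u|<1$ and $|\eta|<1/2$, the matrices defining $g$ have positive definite real part. So $g$ is holomorphic there, and $|g|\le C(1+|u|)e^{|\operatorname{Re}u|}$. Also, for real $x$,
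$$8^{-k}\sum_we^{|u_w(x)|}\le2(\operatorname{tr}R)^k .$$
Hence the $k$th term of $F$ is $O(k(4/5)^k)$ on the complex disc of radius $1/(2k)$ about any $x\in(-1,1)$, uniformly for complex $|z|,|t|<1/2$. By Cauchy's estimate, $\partial_x^mF$ is holomorphic in $(z,t)$ on this polydisc, and
$$|\partial_x^mF|\le C^{m+1}(m!)^2.\tag{9}$$

*Exclusion of the smaller classes.* Fix an open subinterval $I$ with rational endpoints, a rational $s\in[1,2)$, and a positive integer $C_0$. Let $E$ be the closed set of real $(z,t)$ for which
$$|\partial_x^mF|\le C_0^{m+1}(m!)^s\qquad\text{for all $m$ and all }x\in I.$$
Suppose that $E$ has an interior point. Lemma 3 and (9) then give
$$|\partial_x^mF|\le C_1^{m+1}(m!)^{s'},\qquad s'=2-\vartheta(2-s)<2,$$
for all $x\in I$ and all complex $|z|,|t|\le1/4$. Cauchy's estimate for the coefficient of $z^4t^{2k}$ yields
$$|\Psi_k^{(m)}(x)|\le C_2^{m+k}(m!)^{s'} .$$
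Take $x\in I$ rational and $m=Kk$. The logarithm of this upper bound is $(s'+o(1))m\log m$, whereas that of the lower bound in Lemma 5 is $(2+o(1))m\log m$. This is a contradiction.

So each of the countably many sets $E$ is nowhere dense. By Baire's theorem, some $(z,t)$ lies in none of them. $\diamond$

### 4.4 Comparison with earlier work

Han and Marcus [7] already gave classical examples in which analyticity fails. These necessarily have vanishing transition probabilities. They use an unambiguous symbol to obtain an explicit series, and our flags are modelled on that device. The failures proved here occur in the interior of the parameter space, where classical entropy rate is analytic. Part (b) of Theorem 1 is a reduction to their theorem.

Exponential decay of conditional mutual information is known for several classes of finitely correlated states [5, 12]. Part (a) combines this decay with the holomorphic extension of Lemma 2, through the standard passage from approximation on shrinking complex neighbourhoods to Gevrey estimates. Part (c) shows that the resulting class is the right one.

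Kuwahara, Kato and Brandão [9] proposed a high-temperature cluster expansion for logarithms of marginals of Gibbs states. Bluhm, Capel and Pérez-Hernández [3] discuss a gap in that argument and obtain an expansion under a commutativity hypothesis which also involves partial traces of the interactions. Corollary 1 shows that the series for marginal entropies diverges in general, even in one dimension and for commuting interactions.

## 5 Conclusion

Since Blackwell's work [2], the entropy rate of classical HMSs has been studied through the conditional law of the hidden state, whose contraction under positivity leads to analyticity. With noncommuting outputs, exponential forgetting persists and gives smoothness, but coherences between long words destroy analyticity. On the strictly positive models with such outputs and nontrivial memory, the exact Gevrey index is 2. Two questions remain open.

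- For a noncommutative output algebra and a fixed nontrivial memory, is entropy rate analytic at *any* strictly positive model? Our arguments need a source which can be diagonalized explicitly, and they do not decide the behaviour at a generic model.
- Which regularity remains on the faces of the set of models when there is no forgetful component? Lemma 1 is not available there.

## Appendix A. Proof of Lemma 5

Let $N_k(v)$ be the number of nearest-neighbour walks of $k$ steps from $0$ to $v=(v_1,v_2)$ in $\mathbb Z^2$. Then $\sum_vN_k(v)=4^k$, and
$$\Psi_k^{(m)}(x)=\sum_vN_k(v)\,v_1^m\,\psi^{(m)}(v_1x+v_2).$$
Put $b=1/(1+|x|)>1/2$ and $u=v_1x+v_2$. Let $k$ and $m$ be even. We split the sum into three parts, with constants depending only on $x$.

*Terms with $u=0$.* These all have the same sign. Since $x$ is rational, the line $u=0$ contains a nonzero vector with even coordinates. Its largest multiple with $|v_1|+|v_2|\le k$ has $N_k(v)\ge1$ and $|v_1|\ge bk-C$. By (2), this part has modulus at least
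$$m!\,\big((bk-C)/\pi\big)^m .$$

*Terms with $0<|u|\le14$.* Only finitely many values of $u$ occur, and each has distance greater than $\pi$ from the poles of $\psi$. So there is $R_0\in(\pi,6)$ with $|\psi^{(m)}(u)|\le Cm!\,R_0^{-m}$ for all of them. From $|v_2|\ge|x||v_1|-14$ and $|v_1|+|v_2|\le k$ we get $|v_1|\le bk+14$. This part has modulus at most
$$C4^km!\,\big((bk+14)/R_0\big)^m .$$

*Terms with $|u|>14$.* On the disc of radius 13 about $u$ we have
$$|\psi(y)|\le\frac{|\operatorname{Re}y|+13}{\sinh|\operatorname{Re}y|}\le12 .$$
By Cauchy's estimate and $|v_1|\le k$, this part has modulus at most
$$12\cdot4^km!\,(k/13)^m\le12\cdot4^km!\,(bk/R_0)^m .$$

Choose an even $K$ with $4(\pi/R_0)^K<1$, and let $m=Kk$. Factors of the form $(1+O(1/k))^m$ stay between positive constants. Hence the last two parts are negligible compared with the first as $k\to\infty$. Since $b/\pi>1/8$, the lemma follows. $\diamond$
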